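# THE EXTREMAL GHOST: A SHORT PROOF OF THE UPLIFT CEILING FOR VERIFIER-IN-THE-LOOP REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verifier feedback can reveal a hidden answer, and the main theorem of *The Verifier-Bit Ledger* limits what that is worth: $B_I$ nats move expected success at most $\min\{\sqrt{B_I/2},\sqrt{1-e^{-B_I}}\}$ from a decoy-driven ghost baseline. The original proof delegates its two branches to the Pinsker and Bretagnolle–Huber inequalities, each of which needs its own argument. We prove the whole theorem, including its per-instance form, with one perturbation. We write each branch as a bound on a continuous function of the ghost's transcript law and examine a law that maximizes the function. Stationarity reduces both branches to the fact that a score in $[0,1]$ with mean $m$ has variance at most $m(1-m)$. The proof uses no total variation, data processing, two-point reduction, Hellinger affinity, or Cauchy–Schwarz inequality.

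## 1 INTRODUCTION

A policy that revises its answer in response to a verifier learns something about the specification that will grade it. Anonymous (2027) measure this information by a budget $B_I$ and compare the policy with a *ghost*, whose verifier consults a decoy specification. Their main result, the uplift ceiling (their Theorem 1), bounds the difference in success by a function of the budget and underlies their leakage audit.

Their proof is brief because it imports the analysis. It bounds a score gap by total variation and then quotes two inequalities between total variation and relative entropy. Written out, these are two different arguments: typically a reduction to coins followed by calculus for one, and a detour through the Hellinger affinity for the other. We ask whether one direct argument can replace both.

It can, if the ghost's transcript law is allowed to vary. Reweight that law slightly in proportion to the centered score. The score gap then falls at a rate equal to the variance of the score, and the divergence falls at a rate equal to the gap. At a worst-case law these effects balance, and the balance gives both branches with their stated constants. Section 3 fixes the model and proves the accounting identity we need (Lemma 1). Section 4 proves the ceiling (Theorem 1).

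## 2 RELATED WORK

**Proofs of the two branches.** Pinsker's inequality with its sharp constant is due to Csiszár, Kemperman, and Kullback. The textbook proof reduces to two points by data processing and differentiates in the second argument (Cover & Thomas, 2006). Other proofs combine a pointwise estimate of the logarithm with Cauchy–Schwarz, or the variational formula for relative entropy with Hoeffding's lemma; Schmitt (2026) and Peyré (2026), respectively, give recent versions. Nishiyama & Sason (2020) integrate a $\chi^2$-divergence along a segment of laws. The inequality of Bretagnolle & Huber (1979) is proved by applying Jensen's inequality to the positive and negative parts of the log-likelihood ratio, or through the Hellinger affinity (Tsybakov, 2009). Canonne (2022) surveys proofs of both inequalities, including derivations from the variational formula.

**Bounded scores.** Gerchinovitz et al. (2020) avoid total variation by using a data-processing inequality for $[0,1]$-valued variables. Their tools give the shortest earlier route to the ceiling that we know, and we compare against it in Section 4.

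**Extremal arguments.** Proving an entropy inequality by examining an extremizer is an established method, used for logarithmic Sobolev inequalities (Rothaus, 1981) and strong data processing (Raginsky, 2016). Closest to our argument are Fontbona et al. (2017), who study critical points of the deficit in a transport-entropy inequality. They vary the first argument of the divergence and obtain a nonlinear equation for the density. We vary the second and need only one directional derivative. Our perturbation is the first-order form of the exponential tilt behind Hoeffding's lemma (Hoeffding, 1963), which rests on the same variance bound.

## 3 SETUP: PROTOCOL, BUDGET, AND GHOST

We use the model and definitions of Anonymous (2027). An input and a hidden specification $(x,y^\star)$ have law $\mathcal D$, and the policy's seed $U$ is independent of them. For a fixed number $T$ of rounds, the policy submits candidates adaptively and receives feedback $b_t$ from a finite alphabet $\mathcal B$. The transcript $\tau=b_{1:T}$ therefore lies in the finite set $\Omega=\mathcal B^T$. The final answer $a_{\rm out}(x,\tau;U)$ receives a score $f\in[0,1]$.

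**Definition 1 (Budget).** $B_I:=\sum_{t=1}^T I(b_t;y^\star\mid x,U,b_{1:t-1})$, in nats.

**Definition 2 (True and ghost runs).** For an *instance* $(x,y^\star,u)$, let $P:=P_u(\cdot\mid x,y^\star)$ be the law of the transcript, and put

$$Q:=\mathbb E_{y'\sim\mathcal D(\cdot\mid x)}P_u(\cdot\mid x,y'),\qquad F(\tau):=f(a_{\rm out}(x,\tau;u),y^\star,x).$$

Success and ghost success are $S:=\mathbb E[\mathbb E_PF]$ and $q_{\rm ghost}:=\mathbb E[\mathbb E_QF]$, where the outer expectation is over instances.

For any law $R$ on $\Omega$, write $\mathrm{KL}(P\|R):=\sum_{\tau:P(\tau)>0}P(\tau)\ln\frac{P(\tau)}{R(\tau)}$. It is nonnegative because $\ln z\ge1-1/z$, and it is continuous in $R$ as a map into $[0,\infty]$.

**Lemma 1 (The budget is the mean divergence).** $\mathbb E\,\mathrm{KL}(P\|Q)=B_I<\infty$.

*Proof.* The conditional law of $\tau$ given $(x,U,y^\star)$ is $P$. Since $U$ is independent of $(x,y^\star)$, the conditional law of $\tau$ given $(x,U)$ is $Q$. Taking expectations over the true run, the $t$-th term of $B_I$ is thus

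$$\mathbb E\ln P(b_t\mid b_{1:t-1})-\mathbb E\ln Q(b_t\mid b_{1:t-1}).$$

Each expectation is minus a conditional entropy on $\mathcal B$, so it is finite. Summing over $t$ gives $\mathbb E\ln\frac{P(\tau)}{Q(\tau)}=\mathbb E\,\mathrm{KL}(P\|Q)$. □

This is the usual chain rule, which the original proof also uses. The rounds of the protocol play no further part.

## 4 THE CEILING FROM ONE PERTURBATION

Write $c(\beta):=\min\{\sqrt{\beta/2},\sqrt{1-e^{-\beta}}\}$.

**Theorem 1 (Uplift ceiling; Anonymous, 2027).**

$$|S-q_{\rm ghost}|\;\le\;\mathbb E\,c\big(\mathrm{KL}(P\|Q)\big)\;\le\;c(B_I).$$

The outer inequality is part (a) of the original statement. The left one is part (b), and the right one is the assertion $(b)\le(a)$.

*Proof.* Fix an instance, and with it $P$ and $F$. For a law $R$ on $\Omega$, put $\Delta:=\mathbb E_PF-\mathbb E_RF\in[-1,1]$ and $K:=\mathrm{KL}(P\|R)\in[0,\infty]$. We claim that $|\Delta|\le c(K)$ for every $R$, or equivalently that

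$$\Phi:=\frac{1+2\Delta^2}{1+K}\le1\qquad\text{and}\qquad\Psi:=\Delta^2+e^{-K}\le1.\tag{1}$$

With $1/\infty=e^{-\infty}=0$, both functions are continuous on the compact simplex of laws. It therefore suffices to check each bound at a law $R$ that maximizes the corresponding function. If $\Delta=0$ or $K=\infty$ there, the bound is immediate.

Otherwise, let $m$ and $V$ be the mean and variance of $F$ under $R$. For $|\varepsilon|<1$,

$$R_\varepsilon:=\big(1+\varepsilon(F-m)\big)R$$

is a law with the same support as $R$. Its gap is $\Delta-\varepsilon V$ and its divergence is $K-\mathbb E_P\ln(1+\varepsilon(F-m))$. Differentiating at $\varepsilon=0$ gives $\Delta'=-V$ and $K'=-\Delta$, so

$$\Phi'=\frac{\Delta\,(\Phi-4V)}{1+K},\qquad\Psi'=\Delta\,(e^{-K}-2V).$$

The derivative of the function being maximized vanishes, and $\Delta\ne0$. Since $0\le F\le1$, we also have $V=\mathbb E_RF^2-m^2\le m(1-m)$ and $-m\le\Delta\le1-m$. At the respective maximizers, then,

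$$\begin{aligned}\Phi&=4V\le4m(1-m)\le1,\\ \Psi&=\Delta^2+2V\le m^2+(1-m)^2+2m(1-m)=1.\end{aligned}$$

This proves (1).

Now take $R=Q$ and average over instances. The function $c$ is concave, being the square root of a minimum of nonnegative concave functions. Jensen's inequality and Lemma 1 give

$$|S-q_{\rm ghost}|\le\mathbb E|\Delta|\le\mathbb E\,c(K)\le c(\mathbb EK)=c(B_I).\qquad\square$$

The calculation also explains the shape of the ceiling. Along the perturbation, squared uplift is exchanged for information at the rate

$$\frac{d(\Delta^2)}{dK}=2V\le\min\{\tfrac12,\ 1-\Delta^2\}.$$

The squared branches $\beta/2$ and $1-e^{-\beta}$ are the solutions of $y'=\frac12$ and $y'=1-y$ with $y(0)=0$.

**Remark 1 (Boundary laws).** A maximizer may give some transcripts probability zero. The perturbation is multiplicative, so it stays in the simplex for both signs of $\varepsilon$, and no separate boundary argument is needed. The maximizer also need not arise from any decoy distribution, since (1) is proved for all laws.

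**On novelty and simplicity.** The theorem belongs to Anonymous (2027), and the closing average is theirs. The inequalities (1) are classical: for $F=\mathbf 1\{P>R\}$ they are exactly Pinsker and Bretagnolle–Huber. Our contribution is the proof of (1), which we have not seen elsewhere.

For comparison, let $p=\mathbb E_PF$ and $q=\mathbb E_QF$, and let $\mathrm{kl}(p,q)$ be the divergence between Bernoulli laws with these means. The shortest earlier route we know establishes four estimates, each by a different argument:

| Estimate | Argument |
|---|---|
| $\mathrm{KL}(P\Vert Q)\ge\mathrm{kl}(p,q)$ | log-sum inequality or data processing |
| $\mathrm{kl}(p,q)\ge2(p-q)^2$ | differentiation in $q$, and $q(1-q)\le\frac14$ |
| $e^{-\mathrm{kl}(p,q)/2}\le\sqrt{pq}+\sqrt{(1-p)(1-q)}$ | Jensen's inequality |
| $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}$ | Cauchy–Schwarz |

Our proof does about the work of the second row: one perturbation and a variance bound. It acts directly on transcript laws, which removes the first row. The same perturbation also gives the second branch, which replaces the last two rows by the identity $(m+(1-m))^2=1$. The one added ingredient is that a continuous function on a simplex attains its maximum. The only information inequality used is $\mathrm{KL}\ge0$.

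## 5 LIMITATIONS

Compactness uses the finiteness of the transcript set, which is part of the original model. Extending (1) beyond that model takes one more fact. On any measurable space, and for any measurable $F$ with values in $[0,1]$, one has $\mathrm{kl}(\mathbb E_PF,\mathbb E_RF)\le\mathrm{KL}(P\|R)$ (Gerchinovitz et al., 2020, Corollary 2 of the arXiv version). Since $c$ is increasing, the two-point case of (1) then gives the general case.

We do not sharpen the ceiling. The optimal trade-off between total variation and relative entropy is known (Fedotov et al., 2003), and our argument recovers only the two closed-form bounds that the theorem asserts.

## 6 CONCLUSION

Both branches of the uplift ceiling follow from one stationarity calculation at a worst-case ghost law, together with the variance bound for a score in $[0,1]$. Averaging over instances then gives the per-instance and population ceilings with their original constants.

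## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The proofs are given in full and have not been formally verified.
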